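\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\D{\mathcal{D}}
\def\HH{\mathcal{H}}
\def\hd{\hat d}
\def\td{\tilde d}
\def\hV{\widehat V}

\begin{document}

\begin{center}
{\LARGE The Jackknife Value of a Value-Search Treatment Rule Is Essentially Its Training Value}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The jackknife, or leave-one-out cross validation, is used to estimate the value of a learned treatment rule without the optimism of the training value. \citet{jiang} studied its consistency and examined its asymptotic normality by simulation. We show that when the rule maximizes an estimated value over a class, the jackknife removes almost none of that optimism on a typical sample. For a class with log-growth function $L$, the number $N$ of patients whose deletion changes the fitted rule satisfies
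$\Pr(N\ge t)\lesssim\min\{L/\sqrt t,\sqrt{nL}/t\}$. The bound needs no moment, margin or stability condition, and it is optimal up to a constant. The same bound holds for empirical risk minimization in binary classification under every distribution. For bounded outcomes, the jackknife correction is therefore $O_p(L^2/n)$, although its expectation can be of order $\sqrt{L/n}$. We then derive the limit law of the jackknife value estimator for every VC class. It is the maximum of a Gaussian process over the optimal rules, and the studentized estimator is asymptotically standard normal if and only if the optimal rule is unique. The same law holds for $K$-fold cross validation whenever $K\to\infty$. When treatment has no effect, the size of the jackknife Z-test for a benefit of personalization can be arbitrarily close to one.
\end{abstract}

\section{Introduction}

A precision medicine analysis produces an individualized treatment rule (ITR) together with an estimate of its value, the mean outcome if future patients were treated according to the rule. Trials are usually too small to set aside a test sample, so the same patients supply both. The jackknife appears well suited to this situation. Each patient is scored by a rule fitted to all the others, and the resulting estimate is nearly unbiased.

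As a concrete example, consider a trial comparing diet, exercise, and their combination. An analyst finds the small decision tree with the highest estimated value. The analyst then computes its jackknife value and compares it with the best single treatment by a Z-test. The test is valid only if the jackknife error is roughly normal and centered at zero. Near unbiasedness does not imply this, because the correction for overfitting might be concentrated on rare samples.

We prove that this concentration occurs in general. Theorems \ref{thm:main} and \ref{thm:lower} determine the worst-case tail of the number of patients for whom the jackknife makes any correction. On a typical sample this number is at most of order $L^2$, where $L$ measures the complexity of the class. Theorem \ref{thm:approx} covers arbitrary tie-breaking and approximate optimization. Theorem \ref{thm:limit} gives the limit distribution, and Section \ref{sec:test} applies it to the Z-test.

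\section{Existing Work}\label{sec:existing}

We observe independent copies $Z_i=(X_i,A_i,Y_i)$, $i=1,\ldots,n$, $n\ge2$, of covariates, treatment and outcome, with law $P$. The treatment set $\mathcal A$ is finite, and the propensity score $\pi(a|x)\ge\pi_0>0$ is known. We write $Pg=\E g(Z)$ and $\PP_mg=m^{-1}\sum_{i\le m}g(Z_i)$. For a rule $d:\mathcal X\to\mathcal A$, put
\[
I_d(z)=1\{a=d(x)\},\qquad f_d(z)=\frac{y\,I_d(z)}{\pi(a|x)},\qquad V(d)=Pf_d .
\]
A value-search method maximizes an estimate of $V(d)$ over a class $\D$, such as trees, decision lists or linear rules \citep{zhang,kitagawa}. To avoid measurability questions we take $\D$ countable. Inference about values is known to be nonregular when optimal rules are not unique \citep{chakraborty,luedtke}.

Central limit theorems for cross validation are available under stability conditions \citep{bayle,austern} and for high-dimensional ridge regression \citep{pintelas}. \citet{he} obtain non-normal limits for heterogeneity tests with a fixed number of folds. \citet{iyengar} compare leave-one-out with training error under smoothness, curvature and stability assumptions, and in their setting leave-one-out intervals are always asymptotically valid. These results do not determine the jackknife limit for value search, whose objective is discontinuous and may have many maximizers.

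The closest general result is due to \citet{kearns}. For empirical risk minimization in VC dimension $\nu$, they show that leave-one-out error is within order $\delta^{-1}\sqrt{\nu\log(n/\nu)/n}$ of the true error with probability $1-\delta$. Their proof applies Markov's inequality to the gap between leave-one-out and training error. The term $\sqrt{nL}/t$ in our bound is a weighted version of that argument. The term $L/\sqrt t$ is new, and it lowers the bound on the typical gap from $\sqrt{L/n}$ to $L^2/n$.

\citet{caponnetto} proved that almost-minimizers over a Donsker class have vanishing diameter, which does not bound the jackknife correction on the $n^{-1/2}$ scale. For a fixed finite class, it is known that a deletion rarely changes the fit \citep{rubinstein}. \citet{nachum25,nachum26} show that such rare changes make the mean squared error of cross validation large for the majority rule. Our results concern typical errors, and they cover infinite classes and classes that grow with $n$.

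For two rules, our main inequality is a form of the Littlewood--Offord bound \citep{erdos}. Related bounds for the boundary of a single polytope are due to \citet{kane} and \citet{ost}. We share with them the use of monotonicity to express sensitivity as a correlation. Our additional step is to subtract from each rule a prediction made by the halving algorithm \citep{littlestone}, which we analyze by exchangeability as in \citet{hlw}.

\section{The Jackknife Method for Value-Search Rules}

\subsection{The Jackknife Estimator}\label{sec:def}

The normalized value estimate of a rule is
\[
\hV(d)=\frac{\sum_i f_d(Z_i)}{\sum_i I_d(Z_i)/\pi(A_i|X_i)} .
\]
Let $\td$ be any measurable maximizer of $\hV$ over the rules in $\D$ with nonzero denominator. Divide the indices into $K$ folds whose sizes differ by at most one, and let $\td^{(-j)}$ be any such maximizer computed without fold $j$. For $i$ in fold $j$, put $W_i=I_{\td^{(-j)}}(Z_i)/\pi(A_i|X_i)$. With $\bar W=n^{-1}\sum_iW_i$, define
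\begin{equation}\label{eq:cv}
\hV^{cv}=\frac{\sum_iW_iY_i}{\sum_iW_i},\qquad
R_i=\frac{W_i(Y_i-\hV^{cv})}{\bar W},\qquad
\widehat{\rm SE}^2=\frac{\sum_iR_i^2}{n(n-1)} .
\end{equation}
For $K=n$ these are the jackknife estimator $\hV^{jk}$ and the standard error of \citet{jiang}. We first study the unnormalized criterion and return to \eqref{eq:cv} in Section \ref{sec:limit}.

Let $\Pi(m)$ be the largest number of vectors $(I_d(z_1),\ldots,I_d(z_m))$, $d\in\D$, over all choices of $m$ points, and let
\[
L=1+\log_2\Pi(n).
\]
Then $L\le1+\log_2|\D|$. If $\{I_d\}$ has VC dimension $\nu$, then $L\le 1+\nu\log_2(n+1)$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute until Section \ref{sec:approx}. We use the following standard inequality repeatedly.

\begin{lemma}\label{lem:emp}
Let $\HH$ be a countable family of measurable sets that picks out at most $e^\Lambda$ subsets of any $2m$ points, where $\Lambda\ge1$. For $0<\theta\le1$, the variable
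\[
\Xi_\theta=\sup_{H\in\HH}m\,\big(|\PP_mH-PH|-\theta PH\big)_+
\]
satisfies $\E\,\Xi_\theta\le C\Lambda/\theta$.
\end{lemma}

\begin{proof}
Put $\eta=\theta/3$ and $M=\sup_Hm\{|\PP_mH-PH|-\eta(\PP_mH+PH)\}$. Since $\PP_mH\le PH+|\PP_mH-PH|$, we have $\Xi_\theta\le\frac32M_+$. Replace $P$ by a ghost sample using Jensen's inequality, and insert random signs. A union bound, with the inequality $\cosh\{\eta(g-g')\}\le e^{\eta^2(g+g')}$ for $g,g'\in\{0,1\}$, gives $\E e^{\eta M}\le2e^\Lambda$. Hence $\E M_+\le C\Lambda/\eta$.
\end{proof}

Because $\Pi(m+m')\le\Pi(m)\Pi(m')$, we may take $\Lambda=CL$ when $m\le n+1$ and the sets are determined pointwise by at most two of the functions $I_d$.

\subsection{The Number of Pivotal Patients}

Fix an enumeration of $\D$ and a nonrandom penalty $J:\D\to\mathbb R$ with finitely many values. The main case is $J=0$. Let $\hd_m$ be the first maximizer of $\sum_{i\le m}f_d(Z_i)-J(d)$. Write $\hd=\hd_n$, and let $\hd^{(-i)}$ be the first maximizer when $Z_i$ is deleted. Call patient $i$ \emph{pivotal} if $\hd^{(-i)}\ne\hd$, and let $N$ be the number of pivotal patients.

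Define a weight and a success indicator by
\[
w(z)=\frac{|y|}{\pi(a|x)},\qquad c_d(z)=I_d(z)1\{y>0\}+(1-I_d(z))1\{y<0\}.
\]
Then $f_d-wc_d$ does not depend on $d$, so $\hd$ maximizes $\sum_iw(Z_i)c_d(Z_i)-J(d)$. We need one assumption.

\begin{assumption}\label{as:kappa}
For some $\kappa\in(0,1]$, $Pc_d-Pc_{d'}\le1-\kappa$ for all $d,d'\in\D$.
\end{assumption}

With three or more arms, Assumption \ref{as:kappa} always holds with $\kappa=\pi_0$, because $c_d=c_{d'}$ when $A\notin\{d(X),d'(X)\}$. It also holds with $\kappa=\pi_0$ for two arms and nonnegative outcomes, because then $c_d\le I_d$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:kappa}, for every $t\ge1$,
\[
\Pr(N\ge t)\le\frac C\kappa\min\left\{\frac L{\sqrt t},\ \frac{\sqrt{nL}}t\right\}.
\]
\end{theorem}

\begin{proof}
Adding an observation can reverse the ranking of two rules only if it contributes more to the previously inferior one. Therefore
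\begin{equation}\label{eq:mono}
\hd_m\ne\hd_{m-1}\quad\Longrightarrow\quad c_{\hd_m}(Z_m)=1\ \text{ and }\ c_{\hd_{m-1}}(Z_m)=0 .
\end{equation}
Throughout the proof, $m\in\{n,n+1\}$ and $\beta_m=\Pr(\hd_m\ne\hd_{m-1})$.

\emph{Step 1: the mean.} By \eqref{eq:mono} and exchangeability,
\[
\beta_m=\E(\PP_m-P)c_{\hd_m}+\E\big[Pc_{\hd_m}-Pc_{\hd_{m-1}}\big]\le C\sqrt{L/n}+(1-\kappa)\beta_m ,
\]
where we used Lemma \ref{lem:emp} with $\theta=\min(1,\sqrt{L/n})$. Thus
\begin{equation}\label{eq:beta}
\beta_m\le C\kappa^{-1}\sqrt{L/n}.
\end{equation}
Since $\E N=n\beta_n$, Markov's inequality proves the second bound in the theorem.

\emph{Step 2: changes of small size.} If adding or deleting a point $z$ changes the fit between $d$ and $d'$, define the \emph{size} of this change as
\[
r(d,d',z)=n\,P\{z':c_d(z')\ne c_{d'}(z'),\ w(z')\ge w(z)\}.
\]
We claim that for every $s\ge1$,
\begin{equation}\label{eq:small}
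n\Pr\big\{\hd_m\ne\hd_{m-1},\ r(\hd_m,\hd_{m-1},Z_m)\le s\big\}\le C\kappa^{-1}L\sqrt s .
\end{equation}

Let $q=\lceil n/(2s)\rceil$. Independently of the data, draw $\xi_1,\ldots,\xi_{q-1}$ from $P$ and a uniform permutation of $q$ positions. Call this auxiliary randomness $\omega$. For a rule $d$ and a point $z$, define a prediction $p_d(z)\in\{0,1\}$ as follows. List $\xi_1,\ldots,\xi_{q-1},z$ by decreasing weight, breaking ties with the permutation. Consider the distinct patterns of $c_e$, $e\in\D$, on these $q$ points. Among the patterns that agree with $c_d$ at every point listed before $z$, take the majority value at $z$, choosing $0$ in a tie.

Suppose this prediction is made successively at all $q$ points. Each mistake at least halves the set of remaining patterns, and the pattern of $d$ always remains. There are thus at most $\log_2\Pi(q)\le L$ mistakes. When $z\sim P$ the $q$ points are exchangeable, so $u_d=c_d-p_d$ satisfies
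\begin{equation}\label{eq:halving}
\E_\omega P|u_d|\le\min(1,L/q)\le\min(1,2sL/n)\qquad\text{for every }d\in\D .
\end{equation}
Also, $p_d(z)=p_{d'}(z)$ unless some $\xi_j$ lies in $\{c_d\ne c_{d'},\ w\ge w(z)\}$. If $r(d,d',z)\le s$, this exception has probability at most $(q-1)s/n\le1/2$.

Consider $u_{\hd_m}(Z_m)-u_{\hd_{m-1}}(Z_m)$. It is zero if the two rules are equal. Otherwise, by \eqref{eq:mono}, it equals $1-p_{\hd_m}(Z_m)+p_{\hd_{m-1}}(Z_m)$. This is always nonnegative, and it equals one when the predictions agree. Hence the left side of \eqref{eq:small} is at most
\begin{equation}\label{eq:split}
2n\,\E\big[u_{\hd_m}(Z_m)-u_{\hd_{m-1}}(Z_m)\big]
=2n\,\E(\PP_m-P)u_{\hd_m}+2n\,\E\big[Pu_{\hd_m}-Pu_{\hd_{m-1}}\big].
\end{equation}

For fixed $\omega$, the function $p_d$ depends on $d$ only through $c_d(\xi_1),\ldots,c_d(\xi_{q-1})$, so there are at most $\Pi(n)$ such functions. Lemma \ref{lem:emp} therefore applies conditionally on $\omega$ to the sets $\{u_d=1\}$ and $\{u_d=-1\}$, with $\Lambda=CL$. Take $\theta=s^{-1/2}$. Since $\hd_m$ is independent of $\omega$, \eqref{eq:halving} gives
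\[
n\,\E(\PP_m-P)u_{\hd_m}\le2\theta sL+CL/\theta\le CL\sqrt s .
\]
The last integrand in \eqref{eq:split} vanishes when the rules are equal. By \eqref{eq:halving} and \eqref{eq:beta},
\[
n\,\E\big[Pu_{\hd_m}-Pu_{\hd_{m-1}}\big]\le2n\beta_m\min(1,2sL/n)\le2n\beta_m\sqrt{2sL/n}\le C\kappa^{-1}L\sqrt s .
\]
This proves \eqref{eq:small}.

\emph{Step 3: one large change forces many changes.} Given the sample, call $z$ an \emph{insertion pivot} if adding it changes $\hd$. Let $N_s$ be the number of pivotal patients whose change has size at most $s$, plus $n$ times the $P$-measure of the insertion pivots whose change has size at most $s$. The two cases of \eqref{eq:small} give
\begin{equation}\label{eq:Ns}
\E N_s\le C\kappa^{-1}L\sqrt s .
\end{equation}
Let $\bar r$ be the supremum of the sizes of all these changes, using the $P$-essential supremum for insertions and zero if there are no changes.

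Suppose $s/2<\bar r\le s$. Choose a change of size greater than $s/2$. Let $v$ be the weight of the point that causes it, and let $d'$ be the resulting rule. By \eqref{eq:mono}, $d'$ is ranked above $\hd$ whenever the lead of $\hd$ over $d'$ is reduced by $v$ or more. Define
\[
H_1=\{c_{\hd}=1,\ c_{d'}=0,\ w\ge v\},\qquad H_2=\{c_{\hd}=0,\ c_{d'}=1,\ w\ge v\}.
\]
Every patient in $H_1$ is pivotal, and every point of $H_2$ is an insertion pivot. Since $\bar r\le s$, all of them are counted in $N_s$, apart from a null set. Thus
\begin{equation}\label{eq:force}
N_s\ge n\PP_nH_1+nPH_2,\qquad nPH_1+nPH_2>s/2 .
\end{equation}

To compare $\PP_nH_1$ with $PH_1$, consider for each ordered pair $(e,e')$ the sets $\{c_e=1,\ c_{e'}=0,\ w\ge v'\}$ of probability at least $s/(4n)$. If there are any, keep the one with the largest $v'$, which exists by left continuity. Let $\HH$ be the resulting nonrandom family. It has at most $(2n+1)\Pi(2n)^2$ traces on $2n$ points.

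We check that $\Lambda=CL$ is admissible for $\HH$. Any $n+1$ or fewer distinct binary functions can be separated by $n$ points. So either $\Pi(n)\ge n+1$, which absorbs the factor $2n+1$, or there are exactly $\Pi(n)$ distinct functions $I_d$ and $|\HH|\le\Pi(n)^2$. Hence $\E\,\Xi_{1/2}\le CL$ for this family.

If $nPH_2\ge s/4$, then $N_s\ge s/4$. Otherwise, by \eqref{eq:force}, $H_1$ contains a member of $\HH$, and $N_s\ge s/8-\Xi_{1/2}$. Markov's inequality and \eqref{eq:Ns} now give
\[
\Pr(s/2<\bar r\le s)\le8\,\E(N_s+\Xi_{1/2})/s\le C\kappa^{-1}L/\sqrt s .
\]
Summing over $s=2t,4t,\ldots$ yields $\Pr(\bar r>t)\le C\kappa^{-1}L/\sqrt t$. Finally,
\[
\Pr(N\ge t)\le\Pr(\bar r>t)+\Pr(N_t\ge t)\le C\kappa^{-1}L/\sqrt t .\qedhere
\]
\end{proof}

By \eqref{eq:mono}, the unnormalized training value exceeds its jackknife counterpart by exactly $n^{-1}\sum_{i\text{ pivotal}}w(Z_i)$. If $|Y|\le B$, then with probability at least $1-\delta$,
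\begin{equation}\label{eq:gap}
0\le\PP_nf_{\hd}-\frac1n\sum_{i=1}^nf_{\hd^{(-i)}}(Z_i)\le\frac{CB}{\pi_0}\min\left\{\frac{L^2}{\kappa^2\delta^2n},\ \frac1{\kappa\delta}\sqrt{\frac Ln}\right\}.
\end{equation}

Binary classification is the case in which $w\equiv1$ and $c_d$ indicates a correct label. The proof uses Assumption \ref{as:kappa} only to obtain \eqref{eq:beta}. For classification with $J=0$, the usual excess risk bound gives
\[
\E[Pc_{\hd_m}-Pc_{\hd_{m-1}}]\le\sup_dPc_d-\E Pc_{\hd_{m-1}}\le C\sqrt{L/n}.
\]
So Theorem \ref{thm:main} holds there with $\kappa=1$ for every distribution, and $N/n$ is the leave-one-out error minus the training error.

\subsection{Sharpness of the Bound}

\begin{theorem}\label{thm:lower}
There is $c>0$ with the following property. For all integers $L_0\ge1$ and $1\le t\le cn$, there are a two-arm trial with $|Y|=1$, $\pi=1/2$ and $\kappa=1$, and a class of at most $2^{L_0}$ rules, such that with $J=0$,
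\[
\Pr(N\ge t)\ge c\min\left\{1,\ \frac{L_0}{\sqrt t},\ \frac{\sqrt{nL_0}}t\right\}.
\]
\end{theorem}

\begin{proof}
For a large absolute integer $C_0$, put
\[
m=C_0t,\qquad h=\min(L_0,\lfloor n/m\rfloor),\qquad b=\min(\lfloor L_0/h\rfloor,\lfloor m/400\rfloor).
\]
Both $h$ and $b$ are at least one if $c\le1/C_0$. The covariates consist of a stratum label and $2^b$ independent fair bits. There are $h$ strata of probability $m/n$ each, and outside these strata all rules agree. In each stratum, a rule selects one of the bits and recommends it as the treatment. There are $2^{hb}\le2^{L_0}$ rules, which we order lexicographically. Let $Y$ be an independent fair sign. Then $Pc_d=1/2$ for all $d$, so $\kappa=1$.

Condition on the stratum labels. The strata are then independent and are fitted separately. Consider one with $m'\in[m/2,2m]$ patients, of whom $N'$ are pivotal. Its success indicators form an $m'\times2^b$ array of independent fair bits. Each leave-one-out success indicator has mean $1/2$. By \eqref{eq:mono}, $\E N'$ equals the expected maximum of $2^b$ independent centered ${\rm Bin}(m',1/2)$ variables. By the standard binomial estimate, this is at least $c\sqrt{m'b}$ for $1\le b\le m'$. Since $N'\le m'$,
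\[
\Pr(N'>0)\ge c\sqrt{b/m'} .
\]

All weights are equal. So if one deletion makes a rival beat the winner, every patient on whom the winner succeeds and that rival fails is pivotal. By Hoeffding's inequality, each ordered pair of columns has at least $m'/8$ such patients, except with total probability at most $4^be^{-m'/32}\le e^{-m'/50}$. For $C_0$ large, it follows that $\Pr(N'\ge t)\ge c\sqrt{b/m}$.

By the Chebyshev and Markov inequalities, at least half of the strata have sizes in $[m/2,2m]$ with probability at least $1/2$. Therefore $\Pr(N\ge t)\ge c\min(1,h\sqrt{b/m})$. If $b=\lfloor m/400\rfloor$, this is bounded below by a constant. Otherwise $b\ge L_0/(2h)$, and $h\sqrt{b/m}\ge c\sqrt{hL_0/t}$. The result follows from $h\ge c\min(L_0,n/t)$.
\end{proof}

The worst-case optimism of the training value over classes of $2^L$ rules is of order $\sqrt{L/n}$. By \eqref{eq:gap}, the jackknife correction is negligible in probability on this scale whenever $L=o(n^{1/3})$. Taking $t$ of order $\sqrt{nL}$ in Theorem \ref{thm:lower} shows that the threshold $n^{1/3}$ cannot be raised.

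\subsection{Ties and Approximate Maximization}\label{sec:approx}

Software need not break ties in a fixed order, and a maximizer of $\hV$ maximizes the unnormalized criterion only approximately. To cover both cases we add a second assumption.

\begin{assumption}\label{as:noise}
Almost surely, $|Y|\le B$ and ${\rm Var}(Y|X,A)\ge\sigma^2>0$.
\end{assumption}

This asks that outcomes be bounded and noisy. It places no condition on treatment contrasts or on the covariate distribution. Constants may now depend on $B,\sigma,\pi_0$ and $\kappa$. Set $J=0$ and write
\[
F(d)=\sum_{i=1}^nf_d(Z_i),\qquad\rho(d,d')=P(I_d\ne I_{d'}).
\]
The \emph{slack} of $d$ is $\max F-F(d)$. Let $D_k$ be the diameter, in the distance $n\rho$, of the set of rules with slack at most $k$. The next lemma is a quantitative bound of the type studied by \citet{caponnetto}. Its proof uses the random partition of \citet{miller}.

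\begin{lemma}\label{lem:diam}
Under Assumptions \ref{as:kappa} and \ref{as:noise}, for $k\ge0$ and $s>0$,
\[
\Pr(D_k>2s)\le C(1+k)L^{3/2}/\sqrt s .
\]
\end{lemma}

\begin{proof}
All distances refer to $n\rho$. We may assume that $s/L^3$ exceeds a large constant. By Lemma \ref{lem:emp} for the sets $\{I_d\ne I_{d'}\}$, some sample of $n$ points has $\Xi_{1/2}<s/16$. That sample distinguishes all pairs at distance greater than $s/8$. A maximal $s/8$-separated set $\{e_j\}$ therefore has at most $2^L$ elements.

Put $r=s/(C_1L)$ with $C_1$ large. Draw independent exponential variables $\zeta_j$ with mean $r$, and place $d$ in the cell $j$ that maximizes $\zeta_j-n\rho(d,e_j)$. For all real $x$ we have $\Pr(\zeta_j>x+2r)\ge e^{-2}\Pr(\zeta_j>x)$. Hence, for a given $d$, the winning score leads by more than $2r$ with probability at least $e^{-2}$. In that case the ball of radius $r$ about $d$ lies in one cell. Also $\max_j\zeta_j\le s/4$, except with probability $2^Le^{-C_1L/4}\le e^{-2}/2$, and then every cell has diameter at most $3s/4$.

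Color the cells independently with fair bits, and let $\chi(d)$ be the color of $d$. Put $v=\sigma/2$ and draw $\lambda$ uniformly from $[-v,k+v]$. All these choices are independent of the data. Let $N^\lambda$ count the pivotal patients for the criterion $F+\lambda\chi$.

Assumption \ref{as:noise} gives $\Pr(|Y|\ge v|X,A)\ge c_1:=3\sigma^2/(4B^2)$. Let $\Xi_{1/2}$ now refer to the sets $\{I_d\ne I_{d'},\ |y|\ge v\}$, and fix a sample with $D_k>2s$ and $\Xi_{1/2}\le c_1r/4$. Some rule $d'$ has slack at most $k$ and distance greater than $s$ from $\hd$. With probability at least $e^{-2}/8$, the ball of radius $r$ about $\hd$ has color $0$ and $d'$ has color $1$.

On this event let $d_1$ be the first maximizer of $F$ among the rules of color $1$. It has slack $g\in[0,k]$ and distance greater than $r$ from $\hd$. So $c_{\hd}$ and $c_{d_1}$ differ on at least $c_1r/4$ patients of weight at least $v$. If $\lambda\in(g-v,g)$, the penalized fit is $\hd$, and each of these patients with $c_{\hd}=1$ is pivotal. If $\lambda\in(g,g+v)$, the penalized fit is $d_1$, and each with $c_{d_1}=1$ is pivotal. Thus $N^\lambda\ge c_1r/8$ throughout one of the two intervals.

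Applying Theorem \ref{thm:main} conditionally on $(\lambda,\chi)$, we obtain
\[
\frac c{1+k}\Pr(D_k>2s,\ \Xi_{1/2}\le c_1r/4)\le\Pr(N^\lambda\ge c_1r/8)\le\frac{CL}{\sqrt r}.
\]
Since $\Pr(\Xi_{1/2}>c_1r/4)\le CL/r$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:approx}
Suppose Assumptions \ref{as:kappa} and \ref{as:noise} hold. Let $d_0,d_1,\ldots,d_n$ be measurable $\D$-valued functions of the sample, where $d_i$ does not depend on $Z_i$ for $i\ge1$. Let $\mathcal E_k$ be the event that all of them have slack at most $k$, and put $\tilde N=\#\{i:I_{d_i}(Z_i)\ne I_{d_0}(Z_i)\}$. Then, for $t\ge1$,
\[
\Pr(\tilde N\ge t,\ \mathcal E_k)\le C(1+k)L^{3/2}/\sqrt t .
\]
\end{theorem}

\begin{proof}
Deleting a patient changes any slack by at most $B/\pi_0$. Put $k'=k+B/\pi_0$. By Lemma \ref{lem:diam} we may restrict attention to $\mathcal E_k\cap\{D_{k'}\le t\}$. We have $\tilde N\le N+N'+N''$, where $N'$ counts the patients with $I_{d_0}(Z_i)\ne I_{\hd}(Z_i)$ and $N''$ counts those with $I_{d_i}(Z_i)\ne I_{\hd^{(-i)}}(Z_i)$.

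Let $D^{(-i)}_{k'}$ be the diameter computed without $Z_i$. On our event, $d_i$ and $\hd^{(-i)}$ have slack at most $k'$ both with and without $Z_i$. Hence, with $\Xi_{1/2}$ referring to the sets $\{I_d\ne I_{d'}\}$,
\begin{align*}
N'&\le\tfrac32\min(t,D_{k'})+\Xi_{1/2},\\
N''&\le\sum_i1\big\{I_{d_i}(Z_i)\ne I_{\hd^{(-i)}}(Z_i),\ n\rho(d_i,\hd^{(-i)})\le\min(t,D^{(-i)}_{k'})\big\}.
\end{align*}
Conditioning on all patients other than $i$ shows that the last sum has mean at most $\E\min(t,D^{(-1)}_{k'})$. Integrating Lemma \ref{lem:diam} at sample sizes $n$ and $n-1$ bounds the means of both right sides by $C(1+k)L^{3/2}\sqrt t$. Markov's inequality and Theorem \ref{thm:main} complete the proof.
\end{proof}

In particular, exact maximization with any tie-breaking satisfies $\mathcal E_k$ with $k=B/\pi_0$. Its jackknife correction is therefore $O_p(L^3/n)$.

\subsection{Limit Distribution of the Jackknife Estimator}\label{sec:limit}

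Now fix $P$ and $\D$, and suppose that $\{I_d\}$ is a VC class. Constants may also depend on its dimension. Identify rules that agree almost surely, and let $\bar\D$ be the $\rho$-closure of $\D$, which is compact. Put
\[
V^*=\sup_{d\in\D}V(d),\qquad\D^*=\{d\in\bar\D:V(d)=V^*\},\qquad\varphi_d(z)=\frac{(y-V^*)I_d(z)}{\pi(a|x)} .
\]
Let $G$ be the continuous centered Gaussian process on $\bar\D$ with covariance ${\rm Cov}(\varphi_d,\varphi_{d'})$. Under Assumption \ref{as:noise}, its increments between distinct rules have positive variance. A continuous Gaussian process with this property has an almost surely unique maximizer on a compact set \citep[Lemma 2.6]{kim}. Let $d^\dagger$ be the maximizer on $\D^*$.

\begin{theorem}\label{thm:limit}
Suppose $\{I_d\}$ is a VC class and Assumption \ref{as:noise} holds.
\begin{enumerate}
\item[(i)] If $K=K_n\le n$ and $K\to\infty$, in particular for the jackknife, then $\hV^{cv}=\hV(\td)+o_p(n^{-1/2})$ and
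\[
\sqrt n\,\big(\hV^{cv}-V(\td),\ \widehat{\rm SE}\big)\rightsquigarrow\Big(\max_{d\in\D^*}G(d),\ (P\varphi_{d^\dagger}^2)^{1/2}\Big).
\]
The ratio $\{\hV^{cv}-V(\td)\}/\widehat{\rm SE}$ converges to $N(0,1)$ if and only if $\D^*$ contains exactly one rule.
\item[(ii)] If $K\ge2$ is fixed, then $\sqrt n\{\hV^{cv}-V(\td)\}$ is tight and each of its subsequential limit laws has mean zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Shifting $Y$ by a constant does not affect the statement, so assume $V^*=0$. Then $\varphi_d=f_d$. Under any rule $d\in\D$, the outcome has mean at most zero and second moment at least $\sigma^2$. Its negative part thus has mean at least $\sigma^2/(2B)$, so it is negative with probability at least $\sigma^2/(2B^2)$. Since $c_d=0$ on $\{A=d(X),\ Y<0\}$, Assumption \ref{as:kappa} holds with $\kappa=\pi_0\sigma^2/(2B^2)$.

For an index set $S$, put $F_S(d)=\sum_{i\in S}f_d(Z_i)$ and $Q_S(d)=\sum_{i\in S}I_d(Z_i)/\pi(A_i|X_i)$. If $Q_S>0$ throughout $\D$, any maximizer $e$ of $F_S/Q_S$ satisfies
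\begin{equation}\label{eq:ratio}
\max F_S-F_S(e)\le|\max F_S|\,\sup_{d,d'}|Q_S(d)/Q_S(d')-1| .
\end{equation}

\emph{Step 1: the training value.} The classes $\{f_d\}$ and $\{I_d/\pi\}$ are Donsker, and $P(I_d/\pi)=1$. So $G_n(d)=\sqrt n(\PP_n-P)f_d$ converges weakly to $G$, $\max F=O_p(\sqrt n)$, and $\td$ has slack $O_p(1)$ by \eqref{eq:ratio}. Consequently
\begin{equation}\label{eq:argmax}
0\le-\sqrt n\,V(\td)\le G_n(\td)-\sup_{d\in\D:\,V(d)\ge-1/n}G_n(d)+o_p(1).
\end{equation}
By compactness, the sets in this supremum converge to $\D^*$ in Hausdorff distance. Every subsequence has a further subsequence along which $(G_n,\td)\rightsquigarrow(G,d^\circ)$ for some $d^\circ$. By \eqref{eq:argmax}, $V(\td)=o_p(1)$, so $d^\circ\in\D^*$. By asymptotic equicontinuity, the right side of \eqref{eq:argmax} converges to $G(d^\circ)-\max_{\D^*}G\le0$. This limit must be zero, so $d^\circ=d^\dagger$. We have shown that
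\begin{equation}\label{eq:resub}
\sqrt n\,V(\td)=o_p(1),\qquad\big(G_n,\ \td,\ \sqrt n\,\hV(\td)\big)\rightsquigarrow\big(G,\ d^\dagger,\ G(d^\dagger)\big).
\end{equation}

\emph{Step 2: the slack of the fold rules.} Let $K\to\infty$, and put
\[
\ell=\log K,\qquad\delta_0=\max(K^{-2},n^{-3/4}),\qquad\epsilon=\delta_0/K,\qquad k(\delta)=\sqrt{n\delta\ell/K}+\ell .
\]
We use Talagrand's inequality together with the local maximal inequality for uniformly bounded classes with polynomial uniform covering numbers \citep{talagrand,gine}. For such a class, $0<\delta\le1$ and $x\ge1$, with probability at least $1-e^{-x}$,
\[
\sup_{g:\,Pg^2\le\delta}\Big|\sum_{i\in S}\{g(Z_i)-Pg\}\Big|\le C\big(\sqrt{|S|\delta\gamma}+\gamma\big),\qquad\gamma=x+\log(1/\delta).
\]
Apply this, after rescaling, to the classes $\{f_d\}$, $\{I_d/\pi\}$, $\{f_d-f_{d'}\}$ and $\{|I_d-I_{d'}|\}$. Take $x=2\ell$ and dyadic values of $\delta$ in $[\epsilon,1]$. Let $S$ range over the full sample, the folds $S_j$, and their complements. Since $\epsilon\ge K^{-3}$, a union bound shows that with probability tending to one,
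\begin{equation}\label{eq:conc}
\Big|\sum_{i\in S}\{g(Z_i)-Pg\}\Big|\le C\Big(\sqrt{|S|\max(Pg^2,\epsilon)\,\ell}+\ell\Big)
\end{equation}
for all these $g$ and $S$. We work on this event.

By \eqref{eq:ratio} and \eqref{eq:conc}, each of $\td$ and $\td^{(-j)}$ has slack at most $C\ell$ on its own training sample. Put
\[
a_j=F(\td)-F(\td^{(-j)}),\qquad b_j=F_{S_j}(\td)-F_{S_j}(\td^{(-j)}),\qquad\delta_j=\max\{\rho(\td,\td^{(-j)}),\delta_0\}.
\]
Then $a_j\ge-C\ell$ and $a_j-b_j\le C\ell$. Also $|b_j-a_j|S_j|/n|\le Ck(\delta_j)$ by \eqref{eq:conc}. Since $|S_j|/n\le1/2$ for large $n$, these inequalities imply
\begin{equation}\label{eq:ab}
|a_j|+|b_j|\le Ck(\delta_j).
\end{equation}
In particular, $\td^{(-j)}$ has slack at most $Ck(\delta_j)$ on the full sample.

\emph{Step 3: the fold rules are close to $\td$.} Partition $\D$ into at most $C\epsilon^{-C}$ cells of $\rho$-diameter at most $\epsilon$. From each cell choose a representative whose value is within $1/n$ of the supremum over the cell. The representatives form a nonrandom finite class with $L\le C\ell$. By \eqref{eq:conc}, replacing a rule by its representative lowers $F$ by at most $Ck(\delta_0)$.

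Suppose some $\delta_j$ lies in $(\delta,2\delta]$, where $\delta\in\{\delta_0,2\delta_0,4\delta_0,\ldots\}$. Then two representatives have slack at most $Ck(\delta)$ in the finite class and $\rho$-distance greater than $\delta/2$. By Lemma \ref{lem:diam}, the existence of such a pair has probability at most
\[
\frac{Ck(\delta)\ell^{3/2}}{\sqrt{n\delta}}\le C\big(\ell^2K^{-1/2}+\ell^{5/2}n^{-1/8}\big).
\]
There are $O(\ell)$ values of $\delta$ to consider. Hence, with probability tending to one, $\delta_j=\delta_0$ for every $j$.

\emph{Step 4: proof of (i).} Let $\tilde N$ count the patients $i$ for whom $I_{\td^{(-j)}}(Z_i)\ne I_{\td}(Z_i)$, where $i\in S_j$. If $K\le n^{3/8}$, then $\delta_0=K^{-2}$, and \eqref{eq:ab} and \eqref{eq:conc} give
\[
\Big|\sum_jb_j\Big|\le C\big(\sqrt{n\ell/K}+K\ell\big)=o(\sqrt n),\qquad\tilde N\le C(n\delta_0+K\ell)=o(n).
\]
If $K>n^{3/8}$, then $k(\delta_0)\le2\log n$. Theorem \ref{thm:approx}, with $d_0=\td$ and $d_i=\td^{(-j)}$ for $i\in S_j$, gives $\tilde N=O_p(\log^5n)$. Moreover $|\sum_jb_j|\le B\tilde N/\pi_0$. In both cases,
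\[
\sum_iW_iY_i=F(\td)-\sum_jb_j=F(\td)+o_p(\sqrt n),\qquad\tilde N=o_p(n).
\]
It follows that $\bar W=1+o_p(1)$ and
\begin{equation}\label{eq:equiv}
\hV^{cv}=\hV(\td)+o_p(n^{-1/2}),\qquad\frac1n\sum_i\{R_i-\varphi_{\td}(Z_i)\}^2=o_p(1).
\end{equation}
Together with \eqref{eq:resub} and the uniform law of large numbers for $\{\varphi_d^2\}$, this proves the joint limit.

If $\D^*$ has one element, the studentized limit is $N(0,1)$. Otherwise take distinct $d,d'\in\D^*$. On $\{A=d(X)\ne d'(X)\}$, the function $\varphi_{d'}$ vanishes, while $\varphi_d$ is nonzero with positive probability. The same holds with the roles reversed. So $(G(d),G(d'))$ is a nonsingular centered normal pair, and $\Pr(\max_{\D^*}G>0)>1/2$. The studentized limit is therefore not $N(0,1)$.

\emph{Step 5: proof of (ii).} For fixed $K$, \eqref{eq:resub} applies to each training sample, so $V(\td^{(-j)})=o_p(n^{-1/2})$. Conditioning on each training sample shows that $\bar W=1+o_p(1)$, and that
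\[
M_n=n^{-1/2}\sum_j\big\{F_{S_j}(\td^{(-j)})-|S_j|V(\td^{(-j)})\big\}
\]
has mean zero and second moment at most $CK$. Since $\sqrt n\{\hV^{cv}-V(\td)\}=M_n+o_p(1)$, the claim follows by uniform integrability.
\end{proof}

\section{Comparison with Zero-Order Models}\label{sec:test}

A zero-order model assigns the same treatment to everyone. Let $\hat a$ be the treatment with the largest $\hV(a)$, and let $R_i^0$ be the residuals in \eqref{eq:cv} for that constant rule. With $K=n$, the Z-statistic of \citet{jiang} and its centered version are
\[
T=\frac{\hV^{jk}-\hV(\hat a)}{\hat s},\qquad T_0=T-\frac{V(\td)-V(\hat a)}{\hat s},\qquad\hat s^2=\frac{\sum_i(R_i-R_i^0)^2}{n(n-1)} .
\]
Their simulations examined the normality of $T_0$ in scenarios with treatment effects. The next result confirms normality for value search when the optima are unique, and shows that the test fails when there is no effect.

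\begin{corollary}
Assume the conditions of Theorem \ref{thm:limit}.
\begin{enumerate}
\item[(i)] If $\D^*=\{d^*\}$, the best single treatment $a^*$ is unique, and $\Pr\{d^*(X)\ne a^*\}>0$, then $T_0\rightsquigarrow N(0,1)$.
\item[(ii)] Suppose that randomization is uniform and $Y$ is independent of $(X,A)$. Suppose also that $\D$ contains every rule that is constant on each of $h$ equally likely subgroups partitioning $\mathcal X$. Let $g_{ja}$ be independent standard normal variables, and put
\[
M=h^{-1/2}\sum_{j=1}^h\max_ag_{ja},\qquad M^0=\max_a\,h^{-1/2}\sum_{j=1}^hg_{ja}.
\]
Then, for every $z>0$,
\begin{align*}
\limsup_n\Pr\big\{|\hV^{jk}-V(\td)|\le z\,\widehat{\rm SE}\big\}&\le\Pr(M\le z),\\
\liminf_n\Pr(T>z)&\ge\Pr(M-M^0>\sqrt2\,z).
\end{align*}
As $h\to\infty$, the first bound tends to zero and the second tends to one.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), $\hat a=a^*$ with probability tending to one. Put $\psi=\varphi_{d^*}-\{y-V(a^*)\}I_{a^*}/\pi$. By \eqref{eq:resub}, \eqref{eq:equiv} and asymptotic equicontinuity, the numerator of $T_0$ is $\PP_n\psi+o_p(n^{-1/2})$, and $n\hat s^2=P\psi^2+o_p(1)$. Here $P\psi=0$, and $P\psi^2>0$ by Assumption \ref{as:noise} and $\Pr\{d^*(X)\ne a^*\}>0$. The central limit theorem applies.

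For (ii), every rule is optimal. Put $\tau^2=|\mathcal A|\,{\rm Var}(Y)$. Then $P\varphi_d\varphi_{d'}=\tau^2\Pr\{d(X)=d'(X)\}$. Hence $n\widehat{\rm SE}^2=\tau^2+o_p(1)$ and $n\hat s^2\le2\tau^2+o_p(1)$. On the subgroup rules, $G$ has the law of $d\mapsto\tau h^{-1/2}\sum_jg_{j,d(j)}$. Thus $\max_{\D^*}G\ge\tau M$ and $\max_aG(a)=\tau M^0$, and both bounds follow from \eqref{eq:resub} and \eqref{eq:equiv}. Finally, $M/\sqrt h\to\E\max_ag_{1a}>0$, while the law of $M^0$ does not depend on $h$.
\end{proof}

With three arms, $\E M=\frac32\sqrt{h/\pi}$. Six subgroups already give a mean of about $2.07$, which exceeds the critical value $1.96$ of the nominal $95\%$ interval.

\section{Summary}

We determined the worst-case tail of the number of pivotal patients for value search and for empirical risk minimization in binary classification. The typical jackknife correction is at most of order $L^2/n$. For a fixed VC class, the jackknife and training values therefore have the same limit law. When the optimal rule is unique, the usual jackknife interval is asymptotically valid without a margin or stability condition. When it is not unique, the jackknife keeps the full first-order optimism of the training value. Cross validation with a fixed number of folds stays centered in the limit, and it loses this property as soon as the number of folds diverges.

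The results assume a known propensity score and exact or approximate maximization of an estimated value. They do not cover regression-based learners such as kernel ridge regression, or learners based on surrogate losses. Theorem \ref{thm:main} is sharp in terms of $L$, but we do not claim that the exponent $3/2$ in Theorem \ref{thm:approx} is optimal.

\end{document}
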